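\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{tikz-cd}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\B}{\mathcal{B}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\K}{\mathcal{K}}

\title{Efficient snowball sampling from graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We determine how precisely a total over finite-order subgraphs can be estimated from a $T$-wave snowball sample without additional waves. We construct an estimator that is exactly design-unbiased in every graph. Under simple random sampling of the initial nodes with a vanishing sampling fraction, it attains an explicit efficiency bound in each graph of bounded degree, and no estimator can improve on this bound in the local minimax sense, even by a constant factor. A version of the result holds without any bound on the degrees. To first order, the estimator is at least as efficient as every restricted-ancestor strategy of Oguz-Alper and Zhang, and the gain can be exponential in $T$.
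\end{abstract}

\section{Introduction}

\emph{Snowball sampling (SBS)} grows a sample along the edges of a graph $G=(U,A)$. One selects an initial sample $s_0$ of nodes, records their neighbours, then the neighbours of those, and stops after $T$ waves. If $s_0$ has a known design and every edge is followed, the result is a probability sample. It can be used to estimate totals over nodes, edges, triangles or other small subgraphs, called \emph{motifs}. The difficulty is that the chance of observing a motif depends on its \emph{ancestors}, the nodes from which $T$ waves would reach it, and the sample does not usually reveal all of them.

Probabilistic SBS goes back to \citet{Goodman1961}. \citet{FrankSnijders1994} treat one wave, and \citet{ZhangPatone2017} give the inclusion probabilities for any number of waves. \citet{OZ} obtain unbiased strategies for general $T$ and general motifs. Their Strategy-I uses all the ancestors, at the cost of up to $T$ additional waves. Their Strategy-II needs no additional waves, but uses only a \emph{restricted} set of ancestors, each of which can identify the whole set. Their Strategy-III uses the ancestors verified in the sample at hand, and is unbiased when these sets are held fixed over repeated sampling. They leave open whether their restricted sets can be improved, and whether other unbiased estimators exist.

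Other work has not settled these questions. The incidence weighting estimators of \citet{PatoneZhang}, and the admissibility results of \citet{GarciaZhang}, presuppose knowledge of the ancestors. \citet{KlusowskiWu} obtain worst-case rates for motif counts from one wave, up to constant factors. \citet{JansonKurauskas} bound the sample size needed by averages of rooted subgraph counts. \citet{Sapargali} work under a random graph model. We know of no result that identifies the smallest variance attainable from $T$ waves in a given graph.

\begin{figure}[ht]
\centering
\begin{tikzcd}
j \arrow[r, dash] \arrow[d, dash] & i_2 \arrow[r, dash] \arrow[dl, dash] \arrow[dr, dash] & j' \arrow[d, dash] \\
i_1 \arrow[rr, dash] & & i_3
\end{tikzcd}
\caption{Five ancestors of the triangle $\{i_1,i_2,i_3\}$ when $T=2$.} \label{fig:triangle}
\end{figure}

Figure \ref{fig:triangle} shows why restricted sets ask for too much. Two waves from $j$ reveal the triangle $\{i_1,i_2,i_3\}$ but not the edge $(i_3j')$. So $j$ cannot tell that $j'$ is an ancestor, and no restricted set contains both. However, each node of the triangle sees both $j$ and $j'$. One can therefore give $j$ and $j'$ an agreed weight and let the nodes of the triangle make up the balance. Unbiasedness only requires every transfer of weight to be visible at its two ends.

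In this paper we turn this observation into an efficiency theory. Let $H$ be a connected graph with $k$ nodes, and let $\Omega$ be the set of its induced copies in the undirected simple graph $G$. Each $\kappa\in\Omega$ has a node set $M_\kappa$ and a value $y_\kappa$, and the target is
\[
\theta=\sum_{\kappa\in\Omega}y_\kappa~.
\]
Let $s_0$ be a simple random sample (SRS) of $n$ of the $N$ nodes, where $n\to\infty$ and $n/N\to0$. For graphs of bounded degree with finitely many possible values, our main result (Theorems \ref{thm:upper} and \ref{thm:lower}) is that the best attainable mean squared error, in the local minimax sense, is
\[
\frac{N^2}{n}\{\sigma_T^2+o(1)\}~,
\]
where $\sigma_T^2$ is the residual variance of an explicit least-squares problem in the population. A single estimator attains this in all these populations, uses no additional waves, and is exactly unbiased in every graph. Theorem \ref{thm:general} removes the bounds on degrees and values.

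Several ingredients are classical. Transfers between nodes are instances of the mass transport principle \citep{AldousLyons}, and the triangularity of subgraph counts is standard \citep{Lovasz}. Regression on functions with known mean zero is the method of control variates. \citet{PengSchick} use it to attain the efficiency bound for bivariate distributions with equal marginals, which is the closest analogue of our problem, and \citet{Zhao} studies it in design-based inference. The device that makes a regression estimator exactly unbiased is due to \citet{Mickey}. Our contributions are to identify all the control variates available from $T$ waves, and to prove that the sample graph, including its labels and the overlaps between snowballs, carries no further information to first order.

The theory is given in Section \ref{sec:theory}. The gain over the existing strategies is worked out for node totals in Section \ref{sec:node} and for other motifs in Section \ref{sec:motif}. Section \ref{sec:final} discusses the limits of the results.

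\section{Theory} \label{sec:theory}

A \emph{population} is a finite graph $G$ together with values $y_\kappa$ in a known set $\mathcal Y\subseteq\mathbb R$; for counts, $\mathcal Y=\{1\}$. We denote the population by $G$ as well. The observation procedure is that of \citet{OZ}. The \emph{seed sample} $s$ consists of the nodes within distance $T-1$ of $s_0$, where $T\ge1$. The \emph{sample graph} consists of $s$ and all the edges with an end in $s$, together with their ends. A motif and its value are \emph{observed} if all its nodes are in the sample graph and at most one of them is outside $s$. The ancestor set $\beta_\kappa$ contains the nodes $i$ for which $s_0=\{i\}$ leads to the observation of $\kappa$.

Let $r\ge 0$ be the least integer such that some node of $H$ is within distance $r$ of every node of $H$ and at distance exactly $r$ from at most one. Let $C_\kappa\subseteq M_\kappa$ be the set of such nodes in the copy $\kappa$. We assume $T\ge r$, so that $C_\kappa\subseteq\beta_\kappa$. This is exactly the condition for every motif to have an ancestor in every graph, as the case $G=H$ shows, so the ancestor strategies need it too.

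The \emph{view} $X_i$ of a node $i$ is the sample graph obtained from $s_0=\{i\}$, rooted at $i$, with the observed values and without the node labels. The views of all the nodes in $s_0$ are determined by the sample. A real function $z$ of the view is a \emph{score} if
\[
\sum_{i\in U}z(X_i)=\theta\quad\text{in every population},
\]
and it is \emph{null} if this sum is always zero. One score is
\[
z^0(X_i)=\sum_{\kappa:\,i\in C_\kappa}y_\kappa/|C_\kappa|~,
\]
and all the others are obtained by adding null functions. Under any design with inclusion probabilities $\pi_i>0$, a score gives the unbiased estimator $\sum_{i\in s_0}z(X_i)/\pi_i$.

Let $P_G$ be the distribution of $X_i$ for a uniformly chosen node $i$. For a finitely supported distribution $P$ of views, write $Pz$ for the mean of $z$ and $\sigma^2(z;P)$ for its variance. Under SRS, which we assume from now on, the estimator based on $z$ has variance
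\begin{equation} \label{eq:srs}
\frac{N^2}{n}\,\frac{N-n}{N-1}\,\sigma^2(z;P_G)~.
\end{equation}
We call
\[
\sigma_T^2(P)=\inf\{\sigma^2(z;P):z\text{ is a score}\}
\]
the \emph{efficiency bound}. Three things are needed to justify this name.

\paragraph{I} A description of all the scores, so that the bound can be computed.

\paragraph{II} An unbiased estimator that attains the bound, although the best score depends on the unknown population.

\paragraph{III} A proof that estimators which are not based on scores cannot do better.

\bigskip
We take these in turn, and all the proofs are in Appendix \ref{proofs}. Fix a \emph{baseline} value $y_0\in\mathcal Y$. A \emph{bounded class} $\B$ consists of all the populations with degrees at most some $\Delta$ and values in some finite subset of $\mathcal Y$ containing $y_0$. The set $\X$ of views occurring in $\B$ is finite. Constants denoted by $C$ depend only on $T$, $H$ and $\B$ unless stated otherwise.

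\subsection{All the scores} \label{sec:scores}

A \emph{pattern} is a connected population, taken up to isomorphism. A motif is \emph{marked} if its value differs from $y_0$. A node $u$ is a \emph{centre} of a pattern $F$ if $T$ waves from $u$ in $F$ observe every edge and every marked motif of $F$.

A sample graph may contain apparent copies of $H$ that are not observed motifs. Giving these the baseline value turns each view into a pair $x=(F,u)$ of a pattern and a centre. Conversely, each such pair is the view of $u$ in the population $F$. We identify views with these pairs, up to isomorphism.

An \emph{embedding} of $F$ in a population is an injective map of the nodes that takes edges to edges, and takes each marked motif to a motif with the same value. For views $x$ and $x'$, let $t_x(x')$ be the number of embeddings of $x$ in $x'$ that take root to root.

\begin{lemma} \label{lem:visible}
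For any view $x=(F,u)$ and any node $i$ of a population $G$, the number of embeddings of $F$ in $G$ that take $u$ to $i$ is $t_x(X_i)$.
\end{lemma}

Summing $t_{(F,u)}(X_i)$ over $i$ thus counts all the embeddings of $F$, whichever centre $u$ is used. Hence, for any two centres $u$ and $v$ of the same pattern, the \emph{contrast}
\[
t_{(F,u)}-t_{(F,v)}
\]
is null. The next result says that there are essentially no other null functions.

\begin{theorem} \label{thm:scores}
(a) A function of the view is a score if and only if it equals $z^0+\sum_xa_xt_x$, where for each pattern $F$ the coefficients $a_x$ of the views $x=(F,u)$ sum to zero. At any given view, only finitely many terms are non-zero.

(b) Let $\B$ be a bounded class. If a function on $\X$ sums to zero over the nodes of every pattern in $\B$ that has a centre, then it is a linear combination of contrasts of patterns in $\B$.
\end{theorem}

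Given $\B$, choose contrasts $g=(g_1,\dots,g_J)^\top$ whose restrictions to $\X$ form a basis of the restrictions of the null functions. Put $z_b=z^0+b^\top g$. For any distribution $P$ on $\X$, we then have
\[
\sigma_T^2(P)=\min_{b\in\mathbb R^J}\sigma^2(z_b;P)~.
\]
So the efficiency bound is the residual variance from regressing $z^0$ on the contrasts, and a score attains it if and only if it is uncorrelated with every contrast. This regression is singular in most populations, because most views do not occur, but its solution remains under control.

\begin{lemma} \label{lem:bounded}
There is a constant $B_0$ such that, for every distribution $P$ on $\X$, the minimum above is attained with $\|b\|\le B_0$. Consequently, $|\sigma_T^2(P)-\sigma_T^2(P')|\le C\|P-P'\|_1$ for all distributions $P,P'$ on $\X$.
\end{lemma}

\subsection{An efficient unbiased estimator} \label{sec:upper}

Let $g$ now be any finite vector of null functions, let $z_b=z^0+b^\top g$, and let $B>0$. Draw from $s_0$ a simple random subsample $s'$ of size $n_1$, where $1\le n_1<n<N$. Let $\hat b$ minimise the variance of $z_b(X_i)$ over $i\in s'$, subject to $\|b\|\le B$, taking the minimiser of least norm. With $\hat z=z_{\hat b}$, define
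\begin{equation} \label{eq:est}
\hat\theta=\sum_{i\in s'}\hat z(X_i)+\frac{N-n_1}{n-n_1}\sum_{i\in s_0\setminus s'}\hat z(X_i)~.
\end{equation}

\begin{theorem} \label{thm:upper}
In every population, $E(\hat\theta)=\theta$ and
\begin{equation} \label{eq:oracle}
V(\hat\theta)\le\frac{N^2}{n-n_1}\Big\{\min_{\|b\|\le B}\sigma^2(z_b;P_G)+6(1+B^2)\sqrt{\mu_4/n_1}\Big\}~,
\end{equation}
where $\mu_4=P_G\|(z^0,g^\top)\|^4$. In particular, let $g$ be the basis for a bounded class $\B$, let $B=B_0$, and let $n_1=\lceil n^{2/3}\rceil$ with $n\ge4$. Then
\begin{equation} \label{eq:efficient}
V(\hat\theta)\le\frac{N^2}{n}\big\{\sigma_T^2(P_G)+Cn^{-1/3}\big\}\quad\text{for every }G\in\B~.
\end{equation}
\end{theorem}

Taking $B=\log n$ avoids the need to know $B_0$, at the cost of a factor $\log^2n$ in the remainder. Unbiasedness does not depend on $G$ belonging to $\B$. If $n-n_1\ge2$, an unbiased estimator of $V(\hat\theta)$ is $(N-n_1)(N-n)/(n-n_1)$ times the sample variance of $\hat z(X_i)$ over $s_0\setminus s'$.

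For comparison, let a rule assign to each motif a non-empty set $\beta_\kappa^*\subseteq\beta_\kappa$. The estimator of \citet{OZ} is
\[
\hat\theta^*=\sum_{\kappa\in\Omega}\frac{\mathbb I(\beta_\kappa^*\cap s_0\ne\emptyset)}{\Pr(\beta_\kappa^*\cap s_0\ne\emptyset)}\,y_\kappa~,
\qquad\text{and we put}\qquad
z_i^*=\sum_{\kappa:\,i\in\beta_\kappa^*}\frac{y_\kappa}{|\beta_\kappa^*|}~.
\]
The $z_i^*$ are the multiplicity-weighted values of \citet{BirnbaumSirken}. Write $\sigma^2(z^*)$ for their variance over $U$. Call the rule \emph{restricted} if, from the view $X_i$, one can list the motifs with $i\in\beta_\kappa^*$ and find all the members of these sets among the observed nodes. This is the requirement of Strategy-II for rules that do not refer to node labels. For a restricted rule, $z^*$ is a score.

\begin{lemma} \label{lem:HT}
As $n/N\to0$, we have $V(\hat\theta^*)=(N^2/n)\{\sigma^2(z^*)+O(n/N)\}$, uniformly over $G\in\B$ and over all rules.
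\end{lemma}

\begin{corollary} \label{cor:dominate}
Let $\hat\theta$ be as in \eqref{eq:efficient}, and let $n/N$ be sufficiently small. For every $G\in\B$ and every restricted rule,
\[
V(\hat\theta^*)-V(\hat\theta)\ge\frac{N^2}{n}\Big\{\sigma^2(z^*)-\sigma_T^2(P_G)-C\Big(n^{-1/3}+\frac nN\Big)\Big\}~.
\]
The difference $\sigma^2(z^*)-\sigma_T^2(P_G)$ is non-negative, and it is positive whenever $z^*$ is correlated with some contrast.
\end{corollary}

Strategy-III is not included in this comparison, because it is generally biased if its ancestor sets are recomputed from each sample. For $n=1$, the expected weight of $\kappa$ is then $\sum_{i\in\beta_\kappa}1/m_{i\kappa}$, where $m_{i\kappa}$ is the number of ancestors verified from $i$. This exceeds one in Figure \ref{fig:triangle}. The lower bound below applies to it nevertheless.

\subsection{No estimator does better} \label{sec:lower}

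By an \emph{estimator} we now mean any function, possibly randomised, of $N$, $s_0$, the labelled sample graph and the observed values. It may be biased or non-linear, and it may use motifs that are observed only through several initial nodes together.

Since an estimator can be tailored to one population, no lower bound can hold at a single $G$. We therefore use the local minimax formulation of \citet{Hajek}. Two populations on $U$ are \emph{$\varepsilon$-close} if they become isomorphic, values included, after at most $\varepsilon N$ nodes are deleted from each. Let
\[
R_\varepsilon(G)=\inf_{\tilde\theta}\ \sup_{G'}\ E_{G'}\{\tilde\theta-\theta(G')\}^2~,
\]
where $G'$ ranges over the members of $\B$ that are $\varepsilon$-close to $G$. The estimators in the infimum are allowed to depend on $G$ and $\varepsilon$.

\begin{theorem} \label{thm:lower}
Fix a bounded class $\B$ and $\varepsilon>0$. As $n\to\infty$ and $n/N\to0$, uniformly over $G\in\B$,
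\[
\sigma_T^2(P_G)-o(1)\ \le\ \frac{n}{N^2}R_\varepsilon(G)\ \le\ \sigma_T^2(P_G)+C\varepsilon+o(1)~.
\]
\end{theorem}

Thus the estimator \eqref{eq:est}, which knows nothing about $G$ beyond the class $\B$, is to first order as good as any estimator that is told $G$ up to relabelling and an arbitrarily small fraction of its nodes. Exact unbiasedness costs nothing to this order. Notice that $n$ may be much larger than $\sqrt N$, in which case many of the snowballs overlap.

\subsection{Arbitrary degrees and values} \label{sec:general}

We now drop the bounded class. The first result says that a single score is asymptotically minimax over any class defined by open convex constraints on population averages. An example is the class of graphs whose mean squared degree is below a given number. It is an analogue of the results of \citet{DonohoLiu} on affine estimators over convex classes.

\begin{lemma} \label{lem:minimax}
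Let $\psi$ be a finite vector of real functions of the view, and let $D$ be an open convex set. Suppose that $\K=\{G:P_G\psi\in D\}$ is non-empty and that $v=\sup_{G\in\K}\sigma_T^2(P_G)$ is finite. Then there is a score $z$ with $\sigma^2(z;P_G)\le v$ for every $G\in\K$. As $n\to\infty$ and $n/N\to0$, the minimax mean squared error over the members of $\K$ with $N$ nodes is $(N^2/n)\{v+o(1)\}$.
\end{lemma}

To localise this, let $\psi\ge(z^0)^2$ be a real function of the view, and let $\mathcal C=\{G:P_G\psi<c\}$ for a constant $c$. This is a moment condition, which allows arbitrarily large degrees and values. Let $\phi$ be any finite vector of bounded functions of the view, and let $\varepsilon>0$. For $G\in\mathcal C$, let $R(G)$ be the minimax mean squared error over the populations $G'\in\mathcal C$ on $U$ with $\|P_{G'}\phi-P_G\phi\|<\varepsilon$.

\begin{theorem} \label{thm:general}
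Given $\psi$, $c$, $\phi$ and $\varepsilon$, there is an estimator of the form \eqref{eq:est}, with a score $\hat z$ chosen from $s'$, which is unbiased in every population and satisfies
\[
V(\hat\theta)\le R(G)+o(N^2/n)
\]
uniformly over $G\in\mathcal C$, as $n\to\infty$ and $n/N\to0$.
\end{theorem}

Unlike Theorem \ref{thm:upper}, this is an existence result, since the scores are obtained by compactness.

\section{SBS for population totals} \label{sec:node}

\subsection{Using all the ancestors}

Let $H$ be a single node, so that $\theta=\sum_iy_i$ and $\beta_i$ is the ball of radius $T$ around $i$. Since $j\in\beta_i$ if and only if $i\in\beta_j$,
\[
z(X_i)=y_i+\frac1m\sum_{j\in\beta_i}(y_j-y_i)
\]
is a score for any constant $m>0$. If all the balls have $m$ nodes, it is the mean of $y$ over $\beta_i$, which is $z_i^*$ for Strategy-I. By \eqref{eq:srs} and Lemma \ref{lem:HT}, one then obtains the first-order variance of Strategy-I without its additional waves.

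By contrast, the members of a restricted set must be within distance $T$ of each other. In a graph that is locally a tree, this leaves only about the square root of the number of ancestors. The following result makes this precise, for the node and for every other tree motif.

\begin{proposition} \label{prop:regular}
Let $H$ be a tree with degrees at most $d$, where $d\ge3$, and let $G$ be $d$-regular with girth greater than $4T+1$. There is a score $z$, depending only on $d$, $T$ and $H$, which agrees on $G$ with the $z^*$ of Strategy-I, whatever the values.

Suppose in addition that the $y_\kappa$ are uncorrelated random variables with a common mean and variance. Then, for every restricted rule that does not depend on the values,
\[
E_y\,\sigma_T^2(P_G)\le E_y\,\sigma^2(z;P_G)\le\frac{m^*}{m}\,E_y\,\sigma^2(z^*)~,
\qquad\frac{m^*}{m}\le4(d-1)^{r-\lceil T/2\rceil}~,
\]
where $m$ is the common size of the sets $\beta_\kappa$ and $m^*=\max_\kappa|\beta_\kappa^*|$.
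\end{proposition}

The gain is therefore exponential in $T$. It holds against every such rule, so it could not have been obtained by enlarging the restricted sets. Table \ref{tab:regular} gives the numbers for node totals when $d=4$.

\begin{table}[ht]
\centering
\caption{Numbers of ancestors used for a node total in a 4-regular graph of large girth.}
\begin{tabular}{lrrrrrr} \toprule
$T$ & 1 & 2 & 3 & 4 & 5 & 6 \\ \midrule
\citet{OZ}, Lemma 3 & 1 & 5 & 5 & 17 & 17 & 53 \\
Any restricted rule, at most & 2 & 5 & 8 & 17 & 26 & 53 \\
The score $z$ & 5 & 17 & 53 & 161 & 485 & 1457 \\ \midrule
Upper bound on $m^*/m$ & 0.400 & 0.295 & 0.151 & 0.106 & 0.054 & 0.037 \\ \bottomrule
\end{tabular} \label{tab:regular}
\end{table}

\subsection{Adding waves}

\citet{OZ} find that the variance of Strategy-II can increase with $T$. The efficiency bound cannot increase, since a score for $T$ waves is also a score for $T+1$ waves. In a connected graph it decreases geometrically, for node totals and for all other motifs.

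\begin{proposition} \label{prop:waves}
Let $G$ be connected with $N\ge2$ and degrees at most $\Delta$, and let $\lambda$ be the smallest positive eigenvalue of its Laplacian. For any motif and any values, the efficiency bounds of $G$ satisfy
\[
\sigma_{T+1}^2\le\Big(1-\frac{\lambda}{2\Delta}\Big)^2\sigma_T^2~.
\]
\end{proposition}

\section{SBS for lower-order subgraphs} \label{sec:motif}

Proposition \ref{prop:regular} already covers stars and paths. We add two examples with $T=2$, where the scores are simple and can be used for any $n\ge1$.

\subsection{Edges}

Consider the number of edges in a bipartite graph whose nodes have degree $d_1$ on one side and $d_2\ne d_1$ on the other. The restricted sets in Lemmas 3 and 4 of \citet{OZ} consist of the two ends of each edge. Hence $z_i^*=\deg(i)/2$ and
\[
\sigma^2(z^*)=\frac{d_1d_2(d_1-d_2)^2}{4(d_1+d_2)^2}>0~.
\]
Two waves also reveal the degrees of the neighbours of an initial node. So
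\[
z(X_i)=\sum_{j:\,(ij)\in A}\frac{\deg(j)}{\deg(i)+\deg(j)}
\]
is a score, because the two terms belonging to an edge sum to one in any graph. In the present graph it equals $d_1d_2/(d_1+d_2)$ at every node. Thus $\sigma_2^2=0$, and one initial node gives the edge total exactly.

\subsection{Triangles}

The ancestors of a triangle $\kappa$ are its own nodes and the nodes adjacent to at least two of them. Each node of $M_\kappa$ sees all of these in two waves, and each ancestor can verify that it is one. For any constant $\omega$, therefore,
\[
z(X_i)=\sum_{\kappa:\,i\in\beta_\kappa\setminus M_\kappa}\omega\,y_\kappa
+\sum_{\kappa:\,i\in M_\kappa}\frac{1-\omega\,|\beta_\kappa\setminus M_\kappa|}{3}\,y_\kappa
\]
is a score. With $\omega=1/5$, it gives equal weight to the five ancestors in Figure \ref{fig:triangle}.

\citet{OZ} point out an ancestor adjacent to two nodes of a triangle that their lemmas fail to use. Figure \ref{fig:triangle} shows that no restricted rule can use all such ancestors in every graph, whereas this score does. It is affine in $\omega$, so that $\omega$ can be chosen from the sample by Theorem \ref{thm:upper} with $J=1$.

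\section{Final remarks} \label{sec:final}

We have identified the first-order precision of $T$-wave SBS under SRS and attained it without bias or additional waves. What matters is the set of patterns that can be seen from more than one of their nodes. It is not necessary for the ancestors of a motif to identify each other.

The optimality is asymptotic, with $T$ fixed. The full basis of contrasts grows very quickly with $T$ and $\Delta$, as does the constant in \eqref{eq:efficient}, and we claim no dominance over Strategy-II for small $n$. In practice one would use a short list of null functions, such as those in Sections \ref{sec:node} and \ref{sec:motif}. The bound \eqref{eq:oracle} applies to any such list in any graph. How to choose the list well is a question for further work.

Three cases remain outside the efficiency theory. Under unequal-probability designs, Theorem \ref{thm:scores} still describes the scores, but we have not proved a lower bound. When $n/N$ does not vanish, overlaps between snowballs can no longer be neglected. When $T<r$, some motifs can be observed only through several initial nodes together, and scores have to be replaced by functions of several views.

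\appendix
\section{Appendix: Proofs} \label{proofs}

Lemma \ref{lem:visible}.
\begin{proof}
An embedding does not increase distances. If it takes the centre $u$ to $i$, then the images of all the edges and marked motifs of $F$ are observed from $i$, so it is an embedding in $X_i$. Conversely, the edges of $X_i$ are edges of $G$, and the marked motifs of $X_i$ are motifs of $G$ with the same values.
\end{proof}

\noindent Theorem \ref{thm:scores}.
\begin{proof}
Let the \emph{size} of a pattern be its number of edges plus its number of marked motifs. An embedding of one pattern in another is injective on edges and on marked motifs. If the sizes are equal, it is bijective on both, and also on the nodes because patterns are connected. It is then an isomorphism, since all the other motifs have the baseline value.

Hence $t_x(x')=0$ unless $x=x'$ or $x$ has smaller size than $x'$, while $t_x(x)>0$. Only finitely many patterns embed in a given population, as each is determined by a subgraph and a set of marked motifs. By recursion on the size, every function $f$ of the view therefore has a unique expansion $f=\sum_xa_xt_x$.

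Let $A_F$ be the sum of the $a_x$ over the views $x=(F,u)$, and let $t_F(G)$ be the number of embeddings of $F$ in $G$. By Lemma \ref{lem:visible},
\[
\sum_{i\in U}f(X_i)=\sum_FA_F\,t_F(G)~.
\]
If all the $A_F$ vanish, then $f$ is null. Otherwise, take a pattern $F$ of least size with $A_F\ne0$. It has a centre, and for $G=F$ the right-hand side is $A_Ft_F(F)\ne0$. Applying this to $f=z-z^0$ proves (a).

A pattern that embeds in a member of $\B$ itself belongs to $\B$. So the same argument applies to functions on $\X$, using only the patterns in $\B$ that have a centre. This proves (b).
\end{proof}

\noindent Lemma \ref{lem:bounded}.
\begin{proof}
Let $W$ be the matrix with rows $(1,g(x)^\top)$, $x\in\X$. It has full column rank, because the $g_j$ are independent on $\X$ and a non-zero constant is not null. Suppose first that $P$ is strictly positive, and consider minimising
\[
\sum_xP(x)\{z^0(x)+b_0+b^\top g(x)\}^2
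\]
over $(b_0,b)$. By Cramer's rule and the Cauchy--Binet formula, the minimiser is a convex combination of the solutions of the non-singular square systems $z^0(x)+b_0+b^\top g(x)=0$, $x\in S$, with weights proportional to $\det(W_S)^2\prod_{x\in S}P(x)$ \citep{BenTal}. There are finitely many such solutions and they do not depend on $P$. Let $B_0>0$ bound their norms.

For general $P$, take positive distributions tending to $P$ and a convergent subsequence of their minimisers. By continuity, the limit is a minimiser for $P$. Finally, the functions $z_b$ with $\|b\|\le B_0$ are uniformly bounded on $\X$. Their variances are therefore uniformly Lipschitz in $P$, and so is the minimum of these variances.
\end{proof}

\noindent Theorem \ref{thm:upper}.
\begin{proof}
Let $\hat z$ be any score chosen on the basis of $s'$. Given $s'$, the set $s_0\setminus s'$ is an SRS of size $n-n_1$ from $U\setminus s'$. Hence $E(\hat\theta\mid s')=\sum_{i\in U}\hat z(X_i)=\theta$ and
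\[
V(\hat\theta\mid s')=\frac{(N-n_1)(N-n)}{n-n_1}\,S^2~,
\]
where $S^2$ is the variance of $\hat z(X_i)$ over $U\setminus s'$ with divisor $N-n_1-1$. Since $(N-n_1-1)S^2\le N\sigma^2(\hat z;P_G)$ and $N-n\le N-n_1-1$, we obtain
\begin{equation} \label{eq:pilot}
V(\hat\theta)\le\frac{N^2}{n-n_1}\,E\,\sigma^2(\hat z;P_G)~.
\end{equation}

Put $w=(z^0,g^\top)^\top$. Let $\Sigma$ and $\hat\Sigma$ be its covariance matrices over $U$ and $s'$, with divisors $N$ and $n_1$. The two variances of $z_b$ are the corresponding quadratic forms in $(1,b^\top)^\top$. By the definition of $\hat b$, with the Frobenius norm for matrices,
\[
\sigma^2(z_{\hat b};P_G)\le\min_{\|b\|\le B}\sigma^2(z_b;P_G)+2(1+B^2)\|\hat\Sigma-\Sigma\|~.
\]
The mean of $ww^\top$ over $s'$ differs from $P_G(ww^\top)$ by at most $\sqrt{\mu_4/n_1}$ in expected norm. Let $\bar w$ be the mean of $w$ over $s'$, and let $\mu=P_Gw$. By the Cauchy--Schwarz inequality,
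\[
E\|\bar w\bar w^\top-\mu\mu^\top\|\le E\{\|\bar w-\mu\|(\|\bar w\|+\|\mu\|)\}\le\frac{2P_G\|w\|^2}{\sqrt{n_1}}\le2\sqrt{\mu_4/n_1}~.
\]
Thus $E\|\hat\Sigma-\Sigma\|\le3\sqrt{\mu_4/n_1}$, which gives \eqref{eq:oracle}. On $\B$, both $\mu_4$ and $\sigma_T^2$ are bounded, so \eqref{eq:efficient} follows from Lemma \ref{lem:bounded}.
\end{proof}

\noindent Lemma \ref{lem:HT} and Corollary \ref{cor:dominate}.
\begin{proof}
Put $f=n/N$ and $m_\kappa=|\beta_\kappa^*|$. On $\B$, the $m_\kappa$ are bounded and each node is an ancestor of a bounded number of motifs. Let $\pi_{(\kappa)}$ be the probability that $s_0$ meets $\beta_\kappa^*$, and let $\pi_{(\kappa\kappa')}$ be the probability that it meets both $\beta_\kappa^*$ and $\beta_{\kappa'}^*$. Then $\pi_{(\kappa)}=fm_\kappa\{1+O(f)\}$ and
\[
V(\hat\theta^*)=\sum_{\kappa,\kappa'}\Gamma_{\kappa\kappa'}\,y_\kappa y_{\kappa'}~,\qquad
\Gamma_{\kappa\kappa'}=\frac{\pi_{(\kappa\kappa')}}{\pi_{(\kappa)}\pi_{(\kappa')}}-1~.
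\]
For the $O(N)$ pairs with intersecting sets, $\pi_{(\kappa\kappa')}=f|\beta_\kappa^*\cap\beta_{\kappa'}^*|+O(f^2)$. Hence $\Gamma_{\kappa\kappa'}=|\beta_\kappa^*\cap\beta_{\kappa'}^*|/(fm_\kappa m_{\kappa'})+O(1)$.

For disjoint sets of sizes $m$ and $m'$, let $q(m)=\prod_{j=0}^{m-1}\{1-n/(N-j)\}$ be the probability of missing $m$ given nodes. We have
\[
\frac{q(m+m')}{q(m)q(m')}=\prod_{j=0}^{m'-1}\Big\{1-\frac{mn}{(N-m-j)(N-n-j)}\Big\}~.
\]
So the covariance of the two indicators is $-mm'nN^{-2}\{1+O(f)\}$, and $\Gamma_{\kappa\kappa'}=-1/n+O(1/N)$. Summing over all the $O(N^2)$ pairs gives
\[
V(\hat\theta^*)=\frac1f\sum_{i\in U}(z_i^*)^2-\frac{\theta^2}{n}+O(N)=\frac{N^2}{n}\sigma^2(z^*)+O(N)~.
\]
The corollary follows from \eqref{eq:efficient}, because $z^*$ is a score for a restricted rule.
\end{proof}

\noindent Theorem \ref{thm:lower}.
\begin{proof}
Deleting nodes changes only the views of nodes within distance $T$ of them. So $\|P_{G'}-P_G\|_1\le C\varepsilon$ for $\varepsilon$-close members of $\B$, and the upper bound follows from \eqref{eq:efficient} and Lemma \ref{lem:bounded}.

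For the lower bound we use the van Trees inequality \citep{GillLevit}, in the following form. Suppose that a model on a finite sample space has positive probabilities that are smooth in $\xi\in[-\tau,\tau]$, and has Fisher information at most $I$. Then every estimator of $\mu_0+\mu_1\xi$, possibly randomised, has mean squared error at least $\mu_1^2/(I+\pi^2/\tau^2)$ for some $\xi$.

Since $R_\varepsilon$ is non-decreasing in $\varepsilon$, we may assume $\varepsilon\le1/2$. Fix also $\zeta\in(0,1)$. The $o(1)$ terms below may depend on $\varepsilon$ and $\zeta$, but not on $G$.

\medskip\noindent\emph{Step 1: a family of populations close to $G$.}
Let $F_1,\dots,F_q$ be the patterns in $\B$ that have a centre, and put $Q_a=P_{F_a}$. Let $\ell$ be a common multiple of their numbers of nodes. A \emph{block of type $a$} is a disjoint union of copies of $F_a$ with $\ell$ nodes in all. Put $L=\lfloor\varepsilon N/\ell\rfloor$ and $\delta=L\ell/N$, so that $\delta\to\varepsilon$. Delete any $L\ell$ nodes from $G$ to obtain $G^-$, and let
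\[
\bar P=(1-\delta)P_{G^-}+\frac\delta q\sum_{a=1}^qQ_a~.
\]
Every view occurs in its own pattern, so $\bar P(x)\ge\delta/(q\ell)$ on $\X$. Write $\bar\sigma^2=\sigma_T^2(\bar P)$. By Lemma \ref{lem:bounded}, $\bar\sigma^2\ge\sigma_T^2(P_G)-C\varepsilon$.

Let $z$ be the optimal score for $\bar P$ given by Lemma \ref{lem:bounded}. Put $h=z-\bar Pz$ and $\nu(x)=h(x)\bar P(x)$, where $|h|\le C$. By optimality, the vector $\nu$ is orthogonal to the constants and to the contrasts. By Theorem \ref{thm:scores}(b), it is therefore orthogonal to every vector that is orthogonal to all the $Q_a$. Hence $\nu=\sum_ac_aQ_a$. The coefficients can be taken to be fixed linear functions of $\nu$, so $|c_a|\le C$. Also $\sum_ac_a=\sum_x\nu(x)=0$.

Let $\tau=n^{-1/4}$. For $|\xi|\le\tau$ and large $n$, the numbers $p_\xi(a)=1/q+\xi c_a/\delta$ are probabilities and are at least $1/(2q)$. Let $G_\xi$ be the disjoint union of $G^-$ and $L$ blocks whose types are independent with distribution $p_\xi$. Label its nodes by a uniformly random bijection with $U$. Every realisation belongs to $\B$ and is $\varepsilon$-close to $G$.

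The expectation of $P_{G_\xi}$ is $P_\xi=\bar P+\xi\nu$. Since $z$ is a score, $\theta(G_\xi)/N=P_{G_\xi}z$ has expectation
\[
\mu(\xi)=\bar Pz+\xi\bar\sigma^2~.
\]
Its variance is at most $C/N$, because the blocks make independent bounded contributions to $\theta$.

\medskip\noindent\emph{Step 2: a way of drawing the sample.}
Generate $s_0$ as the first $n$ distinct nodes in a sequence of independent uniform draws from the unlabelled population. Let $n'=\lceil(1+\zeta)n\rceil$. Each of the first $n'$ draws repeats an earlier one with conditional probability at most $n'/N$. So these draws fail to contain $s_0$ with probability at most $2^{n'}(n'/N)^{\zeta n}=o(1/n)$.

Put $\eta=\sqrt{n/N}$. Call a view $x$ \emph{common} if $P_{G^-}(x)\ge\eta$, and call a node of $G^-$ \emph{rare} if its view is not common. Let $P^\circ(x)=(1-\delta)P_{G^-}(x)$ if $x$ is not common, and $P^\circ(x)=0$ otherwise. Then $P^\circ(x)\le\eta$ and $\rho=\sum_xP^\circ(x)\le C\eta$.

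For each of the $n'$ draws, generate independently a coin with success probability $\rho$ and the following \emph{candidates}:
\begin{itemize}
\item a uniform rare node, if there are any;
\item for each common $x$, a uniform node of $G^-$ among those with view $x$;
\item a uniform index of one of the $L$ blocks.
\end{itemize}
If the coin succeeds, select the rare candidate. Otherwise, select the candidate with common view $x$ with probability $(1-\delta)P_{G^-}(x)/(1-\rho)$, and select a uniform node of the candidate block with the remaining probability $\delta/(1-\rho)$. The selected node is uniform over the population, as required.

Let $Z$ collect all the coins and candidates. It is independent of the block types, and its distribution does not depend on $\xi$. Call a draw \emph{bad} in any of three cases: its coin succeeds; its candidate block is also the candidate of another draw; or one of its common candidates is within distance $2T+k$ of a candidate node of another draw. Call it \emph{good} otherwise. Which draws are good is determined by $Z$. Each common candidate is uniform on at least $\eta N/2$ nodes, and balls of radius $2T+k$ have bounded size. So a given draw is bad with probability at most
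\[
\rho+\frac{n'}{L}+\frac{Cn'}{\eta N}=o(1)~.
\]

\medskip\noindent\emph{Step 3: a more informative experiment.}
Consider an observer who knows $G^-$ and is given $Z$ and the view of each good draw. For each bad draw, the observer is also given the position of the selected node, in $G^-$ or within its block, and the type of the candidate block.

The node selected by a good draw is at distance more than $2T+k$ from all the other selected nodes. Its sample graph is therefore disjoint from theirs, and no motif meets both its sample graph and theirs. The joint sample graph of any set of bad draws, with its observed values, can be computed from the information given. So, outside the failure event in Step 2, the observer can reconstruct the unlabelled data of SBS from $s_0$. Attaching distinct uniformly random labels then reproduces the actual data, without knowledge of $\xi$.

Given $Z$, the positions of the bad draws have a distribution free of $\xi$, and the revealed types of distinct blocks are independent with distribution $p_\xi$. Each good draw has a candidate block of its own. Hence the views of the good draws are independent with distribution $(P_\xi-P^\circ)/(1-\rho)$. These three sets of variables are conditionally independent. As the expected number of bad draws is $o(n)$, the Fisher information is at most
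\[
\frac{n'}{1-\rho}\sum_{x\in\X}\frac{\nu(x)^2}{P_\xi(x)-P^\circ(x)}+o(n)\sum_{a=1}^q\frac{(c_a/\delta)^2}{p_\xi(a)}~.
\]
The last sum is bounded for fixed $\varepsilon$. Moreover,
\[
P_\xi(x)-P^\circ(x)\ge\bar P(x)(1-C\tau-\eta q\ell/\delta)=\bar P(x)\{1-o(1)\}~,
\]
and $\sum_x\nu(x)^2/\bar P(x)=\bar\sigma^2\le C$. The information is thus at most $n'\{\bar\sigma^2+o(1)\}$, uniformly over $|\xi|\le\tau$.

\medskip\noindent\emph{Step 4: conclusion.}
Let $\tilde\theta$ be any estimator. Let $e^2$ be the largest mean squared error of $\tilde\theta/N$ over the members of $\B$ that are $\varepsilon$-close to $G$. Since $|\theta|/N\le C$ on $\B$, we may truncate $\tilde\theta/N$ to $[-C,C]$. By Steps 1--3, the observer can then estimate $\mu(\xi)$ with mean squared error at most $(e+CN^{-1/2})^2+o(1/n)$ for every $\xi$. The van Trees inequality gives
\[
(e+CN^{-1/2})^2+o(1/n)\ge\frac{\bar\sigma^4}{n'\{\bar\sigma^2+o(1)\}+\pi^2\sqrt n}\ge\frac{\bar\sigma^2-o(1)}{n'}~.
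\]
As $n/N\to0$, it follows that
\[
ne^2\ge\frac{\bar\sigma^2}{1+\zeta}-o(1)\ge\sigma_T^2(P_G)-C(\varepsilon+\zeta)-o(1)~.
\]
Here $\zeta$ is arbitrary, and $\varepsilon$ may be replaced on the right by any smaller positive number, by the monotonicity of $R_\varepsilon$. This proves the lower bound.
\end{proof}

\noindent Lemma \ref{lem:minimax}.
\begin{proof}
Take finitely many members $G_1,\dots,G_l$ of $\K$. They lie in a common bounded class. Every rational convex combination of the $P_{G_a}$ is the view distribution of a disjoint union of copies of them, and this union belongs to $\K$. By Lemma \ref{lem:bounded}, $\sigma_T^2\le v$ on the whole convex hull. Now $\sigma^2(z_b;P)$ is continuous, convex in $b$ and concave in $P$. The minimax theorem, applied to the ball $\|b\|\le B_0$ and this hull, gives a score with $\sigma^2(z;P_{G_a})\le v$ for all $a\le l$.

Since $D$ is open, each view $x$ occurs in some $G_x\in\K$: adjoin its pattern to sufficiently many copies of a member of $\K$. For a score $z$, the mean $P_{G_x}z$ is fixed. So the condition $\sigma^2(z;P_{G_x})\le v$ confines $z(x)$ to a compact interval $I_x$.

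On the compact space $\prod_xI_x$, consider the conditions $\sum_iz(X_i)=\theta$, one for each population, and $\sigma^2(z;P_G)\le v$, one for each $G\in\K$. Each is closed and involves finitely many coordinates. Any finite collection of them can be satisfied. To see this, apply the first paragraph to the members of $\K$ involved and to $G_x$ for every view $x$ involved, and then reset the other coordinates to arbitrary points of their intervals. By compactness, all the conditions can be satisfied together. This gives the required score, and \eqref{eq:srs} gives the upper bound on the minimax error.

For the lower bound, fix $G\in\K$ and a bounded class $\B$ containing it. Let $G^{(N)}\in\B$ consist of as many copies of $G$ as fit into $N$ nodes, with the remaining nodes isolated. Then $P_{G^{(N)}}\to P_G$. Since $\psi$ is bounded on $\X$ and $D$ is open, all the members of $\B$ that are $\varepsilon$-close to $G^{(N)}$ belong to $\K$, for small $\varepsilon$ and large $N$. By Theorem \ref{thm:lower} and Lemma \ref{lem:bounded}, the minimax error is at least $(N^2/n)\{\sigma_T^2(P_G)-o(1)\}$. Take the supremum over $G\in\K$.
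\end{proof}

\noindent Theorem \ref{thm:general}.
\begin{proof}
Choose $G_1,\dots,G_l\in\mathcal C$ such that the points $\phi_j=P_{G_j}\phi$ form an $\varepsilon/8$-net of the bounded set $\{P_G\phi:G\in\mathcal C\}$. Let
\[
\K_j=\{G\in\mathcal C:\|P_G\phi-\phi_j\|<\varepsilon/2\}~.
\]
Let $z_j$ and $v_j$ be given by Lemma \ref{lem:minimax} for $\K_j$. We have $v_j\le c$, because $\sigma_T^2(P_G)\le P_G(z^0)^2<c$ on $\mathcal C$. Take $n_1=\lceil n^{2/3}\rceil$ and $\hat z=z_{\hat\jmath}$, where $\phi_{\hat\jmath}$ is a point of the net nearest to the mean of $\phi$ over $s'$. The estimator is unbiased and satisfies \eqref{eq:pilot}.

Let $G\in\mathcal C$. By Chebyshev's inequality, the mean of $\phi$ over $s'$ is within $\varepsilon/8$ of $P_G\phi$ with probability $1-O(1/n_1)$. In that case $\|P_G\phi-\phi_{\hat\jmath}\|\le3\varepsilon/8$. Then $G\in\K_{\hat\jmath}$, and every member of $\K_{\hat\jmath}$ on $U$ is among the populations defining $R(G)$. Since there are finitely many classes, Lemma \ref{lem:minimax} gives, uniformly,
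\[
\sigma^2(\hat z;P_G)\le v_{\hat\jmath}\le\min\{c,\ nR(G)/N^2+o(1)\}~.
\]

For the remaining event, fix a rational $\alpha\in(0,1)$ with $2\alpha\sup\|\phi\|<\varepsilon/2$. For every $j$, the mixture $(1-\alpha)P_{G_j}+\alpha P_G$ is the view distribution of a member of $\K_j$. By concavity, $\alpha\,\sigma^2(z_j;P_G)\le v_j\le c$. So this event contributes $O(1/n_1)$ to $E\,\sigma^2(\hat z;P_G)$, and \eqref{eq:pilot} completes the proof.
\end{proof}

\noindent Proposition \ref{prop:regular}.
\begin{proof}
Every ball of radius $2T$ in $G$ induces a ball of the $d$-regular tree. For $u\in C_\kappa$, all the paths of length at most $T$ from $M_\kappa$ lie in the ball of radius $2T$ around $u$. Isomorphisms between finite subtrees of the regular tree extend to automorphisms, so all the $\beta_\kappa$ have the same size $m$, which depends only on $d$, $T$ and $H$. Every node within distance $T-r$ of $u$ is an ancestor, so $m\ge(d-1)^{T-r}$.

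We define the score in an arbitrary population. Consider a path, possibly of length zero, that starts in $M_\kappa$, does not return to it, and ends at a node $i$. Call it a \emph{route} if $i$ is an ancestor of $\kappa$ in the tree $F$ formed by the motif and the path. In $F$, both $i$ and any $u\in C_\kappa$ are then within distance $T$ of every node. So both observe $\kappa$ and all the edges of $F$, in $F$ and hence in the population.

Starting from $z^0$, move the amount $y_\kappa/(m|C_\kappa|)$ from $u$ to $i$, for each motif $\kappa$, each route and each $u\in C_\kappa$. Every such transfer can be read from the views of both its ends, so the result $z$ is a score. In $G$, each ancestor is the end of exactly one route, and no other node is. Thus each $u$ gives away its whole share and each ancestor receives $y_\kappa/m$, which is Strategy-I.

Now let the values have mean $\mu_y$ and variance $\sigma_y^2$. For any rule that does not depend on the values, direct calculation gives
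\[
E_y\,\sigma^2(z^*)=\mu_y^2\,\sigma^2(z^{*,1})+\frac{\sigma_y^2}{N}\sum_{\kappa\in\Omega}\Big(\frac1{|\beta_\kappa^*|}-\frac1N\Big)~,
\]
where $z^{*,1}$ is $z^*$ with all the values equal to one. For Strategy-I the first term vanishes, because every node observes the same number of motifs. Since $m^*\le m$, we have $1/m-1/N\le(m^*/m)(1/m^*-1/N)$, and the stated comparison follows.

Finally, a restricted set lies within distance $T$ of $u$, and its members are within distance $T$ of each other. These distances are the same in the tree of radius $2T$ around $u$. For even $T$, the set therefore lies within distance $T/2$ of one node. For odd $T$, it lies within distance $(T-1)/2$ of the ends of one edge. Accordingly,
\[
m^*\le1+\frac{d\{(d-1)^{T/2}-1\}}{d-2}\qquad\text{or}\qquad m^*\le\frac{2\{(d-1)^{(T+1)/2}-1\}}{d-2}~.
\]
Both bounds are at most $4(d-1)^{\lfloor T/2\rfloor}$.
\end{proof}

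\noindent Proposition \ref{prop:waves}.
\begin{proof}
The view of $i$ after $T+1$ waves determines the $T$-wave views of $i$ and of its neighbours. Given a score $z$ for $T$ waves,
\[
z(X_i)+\frac1{2\Delta}\sum_{j:\,(ij)\in A}\{z(X_j)-z(X_i)\}
\]
is therefore a function of the $(T+1)$-wave view. It is a score, because the added terms cancel along each edge. On $G$, it is obtained from $z$ by applying $I-\Lambda/(2\Delta)$, where $\Lambda$ is the Laplacian. This matrix fixes the constants, and its other eigenvalues lie in $[0,1-\lambda/(2\Delta)]$. Take the infimum over $z$.
\end{proof}

\end{document}
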